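# Sketches for Comparing Clusterings: The Exact Size Exponent of the Normalized Information Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized information distance (NID) has been recommended for algorithm design because it is a metric. We determine how well it supports a basic algorithmic task: comparing two clusterings from short summaries, or sketches, computed separately with shared randomness. For fixed $0<\alpha<\beta<1$, deciding whether two clusterings of $N$ items have NID at most $\alpha$ or at least $\beta$ requires sketches of $N^{\alpha/\beta+o(1)}$ bits, and this size suffices. The bounds are worst-case, with no restriction on the number of clusters. It follows that estimating the NID within a fixed additive error $0<\varepsilon<1/2$ takes $N^{1-2\varepsilon+o(1)}$ bits, whereas $O(\log N)$ bits suffice for the adjusted Rand index. We also find the exact threshold exponents of three other normalizations of the mutual information, and prove polynomial lower bounds for constant-factor approximation of the unnormalized and adjusted-for-chance distances.

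**Keywords:** clustering comparison, normalized information distance, sketching, communication complexity

## 1. Introduction

Clusterings are often compared long after, or far from where, they were computed. An ensemble may be spread over many machines, or a new solution may be checked against an archive. One would then like to replace each clustering by a short sketch from which its distance to any other sketched clustering can be estimated. The Hamming, Euclidean and Jaccard distances all have very short sketches (Alon et al., 1999; Broder, 1997).

Vinh, Epps, and Bailey (2010) organized the information theoretic measures for comparing clusterings and established which are metrics. They recommended the NID for validation, comparison and algorithm design, and counted its metric property as an advantage over the adjusted Rand index (ARI). We show a sharp limit to this advantage. Our contributions are the following.

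1. We prove that separating NID at most $\alpha$ from NID at least $\beta$, for fixed $0<\alpha<\beta<1$, requires sketches of $N^{\alpha/\beta-o(1)}$ bits in the worst case. The sketch may be any randomized function of the whole clustering.

2. We give a sketch that attains this exponent. With the lower bound, it also settles the exponent for fixed additive error. For error $0.01$, for example, the optimal size is $N^{0.98+o(1)}$ bits.

3. We obtain exact threshold exponents for the sum, joint and min normalizations. For all fourteen distances tabulated by Vinh et al., we show that approximation within a fixed factor $c>1$ requires $N^{1/c-o(1)}$ bits.

Proofs are collected in the Appendix.

## 2. A Brief Review of Measures and Sketches

Let $\mathbf U$ and $\mathbf V$ be partitions of the same $N$ items. Their contingency table has entries $n_{ij}=|U_i\cap V_j|$, row sums $a_i$ and column sums $b_j$. Entropies and the mutual information $I$ refer to the labels of a uniformly random item, and logarithms are natural. The variation of information (Meilă, 2007) is

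$$\mathrm{VI}=H(\mathbf U)+H(\mathbf V)-2I=\sum_{n_{ij}>0}\frac{n_{ij}}N\,v_{ij},\qquad v_{ij}=\log\frac{a_ib_j}{n_{ij}^2}.$$

*Information theoretic distances.* Let $M$ be the maximum, arithmetic mean, geometric mean or minimum of the two entropies, indicated by the subscripts *max*, *sum*, *sqrt* and *min*. Each choice gives three distances,

$$D=M-I,\qquad d=\frac{M-I}{M},\qquad Ad=\frac{M-I}{M-\mathbf E\{I\}},$$

where the expectation is over random clusterings with the same cluster sizes. Together with $D_{joint}=\mathrm{VI}$ and $d_{joint}=\mathrm{VI}/H(\mathbf U,\mathbf V)$, these are the fourteen distances of Vinh et al. (2010, Table 3). We read $0/0$ as $0$. The NID is $d_{max}$, and each $1-d$ is a normalized mutual information (NMI). Writing $\bar H=H(\mathbf U)+H(\mathbf V)$, we have

$$d_{sum}=\frac{\mathrm{VI}}{\bar H},\qquad d_{max}=\frac{\mathrm{VI}+|H(\mathbf U)-H(\mathbf V)|}{2\max\{H(\mathbf U),H(\mathbf V)\}},\qquad d_{joint}=\frac{2d_{sum}}{1+d_{sum}}.\tag{1}$$

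*Models of comparison.* Alice holds $\mathbf U$ and Bob holds $\mathbf V$. They share random bits, and their computation is unrestricted.

- *Sketch:* each maps their clustering to $s$ bits. A decoder sees the two strings and the random bits.
- *One-way protocol:* Alice sends $s$ bits to Bob, who answers. A sketch gives such a protocol in either direction.
- *Interactive protocol:* they exchange $s$ bits in total.

Unless stated otherwise, the answer must be correct with probability at least $2/3$ on every admissible pair. Let $s_d(N;\alpha,\beta)$ be the least sketch size that separates $d\le\alpha$ from $d\ge\beta$.

*Pair counting* provides a point of reference. If $m_U$ and $m_V$ count the co-clustered pairs of each clustering, then $1-\mathrm{ARI}$ is the number of pairs on which they disagree, divided by $m_U+m_V-2m_Um_V/\binom N2$. The numerator is a squared Euclidean distance between binary vectors. The sketch of Alon et al. (1999) therefore estimates $1-\mathrm{ARI}$ within relative error $\varepsilon$ using $O(\varepsilon^{-2}\log N)$ bits. Since the ARI is bounded, the same holds for additive error.

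## 3. Sketch Sizes of the Information Theoretic Variants

Our main result is summarized in Table 1.

| Distance | Metric | Exponent $\theta$ |
|---|---|---|
| $d_{max}$ (NID) | yes | $\alpha/\beta$ |
| $d_{sum}$ | no | $\alpha/\beta$ |
| $d_{joint}$ (normalized VI) | yes | $\dfrac{\alpha(2-\beta)}{\beta(2-\alpha)}$ |
| $d_{min}$ | no | $1$ |

Table 1: Exponents for separating $d\le\alpha$ from $d\ge\beta$.

**Theorem 1** *Fix $0<\alpha<\beta<1$. Each distance in Table 1 satisfies $s_d(N;\alpha,\beta)=N^{\theta+o(1)}$ as $N\to\infty$. For $d_{sqrt}$, the size is at least $N^{\alpha/\beta-o(1)}$.*

Thus even separating NID at most $0.01$ from NID at least $0.99$ takes polynomially many bits. For $d_{min}$, no sketch improves on the exponent obtained by storing all the labels.

**Corollary 1** *Fix $0<\varepsilon<1/2$. The least sketch size for estimating $d_{max}$ or $d_{sum}$, or the corresponding NMI, within additive error $\varepsilon$ is $N^{1-2\varepsilon+o(1)}$.*

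The difficulty persists without normalization, and after adjustment for chance.

**Theorem 2** *Fix $c>1$, and let $\Delta$ be any of the fourteen distances of Section 2. A sketch that returns an estimate in $[\Delta/c,\Delta]$ needs at least $N^{1/c-o(1)}$ bits.*

The upper bounds come from truncating each $v_{ij}$ at $\kappa\log N$. Cells below this level are large enough, relative to their two clusters, to be measured by sampling.

**Theorem 3** *Fix $0<\kappa<1$, and let $d$ be $d_{max}$ or $d_{sum}$. A sketch of $O(N^\kappa\log^9N)$ bits gives an estimate $\hat d$ such that, with probability $1-o(1)$,*

$$\kappa d-o(1)\le\hat d\le d+o(1).$$

*The $o(1)$ terms are uniform over pairs of clusterings. An interactive protocol achieves the same guarantee with $N^{\kappa/2+o(1)}$ bits.*

By Theorems 1 and 3, interaction reduces the NID exponent by a factor of at least two.

## 4. Hard Pairs of Clusterings

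Two informal examples motivate the construction.

*1) Example 1 - Refinement against independence:* let $N=kR^2$, let $\mathbf U$ have $R$ equal clusters, and let $\mathbf V$ have $kR$ equal clusters. If $\mathbf V$ refines $\mathbf U$, then $\mathrm{VI}=\log k$. If they are independent, then $\mathrm{VI}=\log N$. This is the gap we want, but the instance is too easy. Alice can send $O(\sqrt k)$ distinct random items from one cluster, and Bob can check whether two share a cluster of his. A bound near $k$ requires collisions of every low order to be uninformative.

*2) Example 2 - A hidden parity:* suppose a cluster of Bob's contains $t$ packets of items, each of which Alice labels in one of two ways. Her choices are uniform subject to having a given parity. Any $t-1$ choices then reveal nothing about that parity. Changing the parity is hard to detect, but it barely changes the mutual information.

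We connect approximate versions of the two cases in Example 1 by a short sequence of the changes in Example 2.

### 4.1 Decomposing a Change of Columns into Parities

Fix integers $t\ge2$ and $\ell\ge1$, and index the rows by $\mathbb Z_Q^\ell$, so that $R=Q^\ell$. A *box of height $j$* is the set of $Q^j$ rows with a given prefix of length $\ell-j$. For $j\ge1$, it has $Q$ children of height $j-1$.

A *column* is a vector in $\mathbb Z_{\ge0}^R$ with a prescribed sum $m$. It is *flat* if its entries are equal. Each box $Y$ of height less than $\ell$ has a *fragment* $f_Y$. This is a positive integer multiple of the indicator vector of $Y$, with the multiple depending only on the height.

A *cube* consists of a background $g\in\mathbb Z_{\ge0}^R$ and $t$ ordered pairs $(Y_i^0,Y_i^1)$ of children of one box, with repetitions allowed. Its vertices

$$g+\sum_{i=1}^t f_{Y_i^{z_i}},\qquad z\in\{0,1\}^t,$$

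must have sum $m$. The list of pairs is its *type*. For a fixed or random cube, the *half* $E_b$ is the law of the vertex obtained by choosing $z$ uniformly with parity $b$.

**Lemma 1** *Fix $t\ge2$, $\ell\ge1$ and $0<\eta<1$. There is an integer $B$ such that, for every $Q\ge2$ and $m=t!BR$, one can choose fragments, column laws $P_{far}$ and $P_{close}$, a random cube with halves $E_0,E_1$, and a positive integer $A=O(Q^t)$ with the following properties:*

1. *$P_{close}-P_{far}=A(E_1-E_0)$.*
2. *A column from $P_{far}$ is flat with probability at least $1-\eta$.*
3. *A column from $P_{close}$ has at most $B$ nonzero entries with probability at least $1-\eta$.*
4. *Under each of the four laws, every entry has mean $m/R$.*

*The implied constant depends only on $t,\ell,\eta$.*

The hierarchy of boxes is what keeps $A$ small. For large $\ell$, the quantity $Q^t=R^{t/\ell}$ is an arbitrarily small power of the number of rows.

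### 4.2 The Resulting Distributions

Drawing the columns of a table independently from suitable mixtures of these laws gives the result behind all our lower bounds.

**Theorem 4** *Fix $0<\varepsilon<\kappa<1$. For all sufficiently large $N$ there are two distributions on pairs $(\mathbf U,\mathbf V)$, called far and close, with the following properties.*

1. *The cluster sizes are nonrandom and the same under both distributions. The entropies $H(\mathbf U)$ and $H(\mathbf V)$ are within $\varepsilon\log N$ of $\frac{1-\kappa}2\log N$ and $\frac{1+\kappa}2\log N$, respectively.*
2. *With probability $1-o(1)$, a far pair has $I\le\varepsilon\log N$, and a close pair has $H(\mathbf U|\mathbf V)\le\varepsilon\log N$.*
3. *Any one-way protocol from Alice to Bob whose acceptance probabilities under the two distributions differ by at least $1/8$ uses at least $N^{\kappa-\varepsilon}$ bits.*

These pairs have unequal entropies, which would lose part of the exponent for the NID. We recover it by placing two instances side by side with the players' roles exchanged.

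## 5. Related Work

Gösgens et al. (2021) extended the comparison of clustering indices to further properties, including running time when both clusterings are available. Hutter (2025) studied embeddings for the algorithmic information distance. We know of no earlier determination of the sketch size of the NID or the NMI.

When the two labels of each item arrive together in a stream, additive estimation of $I$ reduces to entropy estimation and takes polylogarithmic space (Chakrabarti et al., 2007; Indyk and McGregor, 2008). Our lower bounds arise because the labels are held apart. The closest work in that setting is by Andoni et al. (2019), who give communication bounds for two-party independence testing in total variation distance.

Truncation was used for entropy estimation by Batu et al. (2005), and Valiant (2011) proved sample lower bounds whose exponent is also a ratio of thresholds. Hiding a difference by matching low moments comes from that literature; see also Raskhodnikova et al. (2009). Sample lower bounds do not by themselves constrain a sketch, which can read its entire input. Our upper bound also uses the min-wise sampling of Broder (1997).

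We reduce from the Boolean hidden hypermatching problem of Verbin and Yu (2011), which extends a problem of Gavinsky et al. (2007). Supplying each bit together with its complement follows Bury and Schwiegelshohn (2015). Li and Woodruff (2016) used even and odd patterns to prove nearly linear bounds for accurate estimation of functions of singular values. The new ingredient here is Lemma 1, with the interpolation built on it, which accumulates small parity effects into the optimal gap.

## 6. Conclusion

The NID has sketch exponent $\alpha/\beta$ for fixed thresholds $0<\alpha<\beta<1$, and $1-2\varepsilon$ for fixed additive error $0<\varepsilon<1/2$. The ARI, although it does not give a metric, has logarithmic sketches. This is worth weighing when fine-grained clusterings must be summarized separately.

Our results are asymptotic, and the hard instances have polynomially many clusters. We have not determined the exact exponents for $d_{sqrt}$, for the adjusted distances, for purely multiplicative approximation, or for interactive protocols.

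## Appendix A. Proofs

Apart from standard concentration inequalities, we use one external result.

**Hidden hypermatching** (Verbin and Yu, 2011). *Fix $t\ge2$ and let $n$ be even. Alice has $x\in\{0,1\}^{tn}$. Bob has a partition of the coordinates into $n$ blocks of size $t$, and a bit $w_e$ for each block $e$. They are promised that $w_e\oplus\bigoplus_{p\in e}x_p$ equals the same bit $b$ for all $e$. A bounded-error one-way protocol for $b$, with shared randomness, needs $\Omega(n^{1-1/t})$ bits.*

**Proof (Lemma 1)** Write $\|\cdot\|$ for the total absolute mass of a signed measure. Say that a signed measure on columns has *cost at most $A$* if it is a linear combination of differences $E_1-E_0$ of fixed cubes, with absolute coefficients summing to at most $A$.

*Parameters.* Let $\lambda_1,\dots,\lambda_t$ be the Lagrange basis polynomials for the nodes $1,1/2,\dots,1/t$. There is a constant $C_t$ such that $\sum_r|\lambda_r(1/L)-\lambda_r(0)|\le C_t/L$ for all $L\ge1$. Put $B_\ell=1$. For $j=\ell,\dots,1$, choose a positive integer $L_j\ge\ell C_tB_j/\eta$ and put $B_{j-1}=B_jL_j$. Let $B=B_0$ and $h_j=t!L_jQ$.

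A *piece of height $j$* is a vector of sum $m/B_j$ spread evenly over a box of height $j$. For $Y$ of height $j-1$, let $f_Y$ have sum $m/(B_jh_j)$. Its nonzero entries equal the integer $(B/B_{j-1})Q^{\ell-j}$.

*Replacing one piece.* Consider a column consisting of a background $g$ and a piece on a box of height $j\ge1$, with children $Y_y$, $y\in\mathbb Z_Q$. Write $h=h_j$ and $L=L_j$. Map words to columns by

$$\Phi(y_1,\dots,y_h)=g+\sum_{i=1}^h f_{Y_{y_i}}.$$

For $r$ dividing $h$, define a law $\mu_r$ on words by drawing $r$ independent uniform letters, repeating each $h/r$ times, and shuffling uniformly. Let $\mu_\infty$ be the law of a shuffled word containing every letter $h/Q$ times. Under $\Phi$, the law $\mu_\infty$ gives the original column. The law $\mu_L$ replaces the piece by $L$ pieces of height $j-1$ on independent uniform children.

Let $\varphi$ be a function of fewer than $t$ coordinates. We claim that $\int\varphi\,d\mu_r$ is a polynomial in $1/r$ of degree less than $t$, with value $\int\varphi\,d\mu_\infty$ at zero.

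Given the letter frequencies, the mean of $\varphi$ under shuffling is a polynomial of degree less than $t$ in those frequencies, with coefficients independent of $r$. A monomial of degree $u$ in the frequencies is an average over $r^u$ tuples of draws. Group the tuples by their pattern of repeated indices. A pattern with $e$ distinct indices contributes $r(r-1)\cdots(r-e+1)/r^u$ times a probability independent of $r$. The sum is a polynomial in $1/r$ of degree at most $u$. Its constant term is $Q^{-u}$, the value of the monomial at uniform frequencies. This proves the claim.

By interpolation, the signed measure

$$\sigma=\mu_L-\mu_\infty-\sum_{r=1}^t\big(\lambda_r(1/L)-\lambda_r(0)\big)\mu_r$$

annihilates every function of fewer than $t$ coordinates. Also $\|\sigma\|\le2+C_t$.

Expand the point mass of a word as

$$\delta_y=\bigotimes_{i=1}^h\big(\delta_0+(\delta_{y_i}-\delta_0)\big).$$

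The terms are indexed by the set $S$ of positions at which the difference is chosen. Terms with $|S|<t$ integrate to zero against $\sigma(dy)$. Group the others by the set $T$ of the $t$ smallest elements of $S$. The group of $T$ sums to the product measure whose $i$th factor is

- $\delta_{y_i}-\delta_0$ if $i\in T$;
- $\delta_0$ if $i\notin T$ and $i<\max T$;
- $\delta_{y_i}$ if $i>\max T$.

Its image under $\Phi$ is $\pm2^{t-1}(E_1-E_0)$ for a cube with pairs $(Y_0,Y_{y_i})$, $i\in T$. Hence the image of $\sigma$ has cost at most $2^{t-1}\binom ht\|\sigma\|=O(Q^t)$. Replacing the piece thus changes the column law by a measure of cost $O(Q^t)$, plus a remainder of norm at most $C_t/L_j$. Both bounds survive averaging over a random background and box.

*Replacing all pieces.* Start with the flat column, which is one piece of height $\ell$. Replace pieces one at a time, in order of decreasing height, until all have height zero. There are $B_j$ replacements at height $j$, a number independent of $Q$. The final law $P$ is supported on columns with at most $B$ nonzero entries, and

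$$P-\delta_{flat}=\Gamma+\Xi,\qquad \|\Xi\|\le\sum_{j=1}^\ell \frac{B_jC_t}{L_j}\le\eta,$$

where $\Gamma$ has cost $O(Q^t)$. Since $\Xi$ has total mass zero, its positive and negative parts have a common mass $\xi\le\eta$. Put

$$P_{close}=\frac{P+\Xi_-}{1+\xi},\qquad P_{far}=\frac{\delta_{flat}+\Xi_+}{1+\xi}.$$

These satisfy properties 2 and 3, and their difference is $\Gamma/(1+\xi)$.

Reversing one pair of a cube exchanges its halves, so all coefficients in this difference may be taken nonnegative. A cube with $Y_i^0=Y_i^1$ for all $i$ has equal halves. Adding such a cube makes the coefficients sum to a positive integer $A=O(Q^t)$. Dividing them by $A$ defines a random cube with property 1.

Finally, average everything over translations of $\mathbb Z_Q^\ell$. Translations preserve the box structure and act transitively on rows, so this gives property 4 and retains the others. ■

**Proof (Theorem 4)** Put $t=\lceil3/\varepsilon\rceil$ and $\ell=\lceil6t/\varepsilon\rceil$. Choose $\eta>0$ with $1/\eta$ an integer and $6t\eta\le\varepsilon$. Apply Lemma 1 with $Q=\lfloor N^{(1-\kappa)/(2\ell)}\rfloor$, and set

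$$k=\frac N{Rm},\qquad C=\left\lfloor\frac{(1-4t\eta)N}m\right\rfloor,\qquad J=\frac{A(1-\eta)}\eta.$$

Then $R,m=\Theta(N^{(1-\kappa)/2})$, $k=\Theta(N^\kappa)$, $J=O(Q^t)$ and $Q^{2t}\le N^{\varepsilon/6}$.

*Interpolation.* For $0\le i\le J$, let

$$G_i=(1-i/J)P_{far}+(i/J)P_{close},\qquad W_i=(1-\eta)G_i+\eta E_0.$$

Lemma 1 gives $W_{i+1}-W_i=\eta(E_1-E_0)$. Hence, for $i<J$,

$$W_{i+b}=(1-\eta)G_i+\eta E_b,\qquad b\in\{0,1\}.\tag{2}$$

Fix row sums $a_r\in\{\lfloor N/R\rfloor,\lceil N/R\rceil\}$ with total $N$. Define a distribution $\mathcal D_i$ as follows. Draw $C$ independent columns from $W_i$. Add a spare column that brings each row sum to $a_r$, and assign the items uniformly at random subject to this table. If some row already exceeds $a_r$, output instead a fixed pair with the intended cluster sizes. We show below that this overflow has negligible probability. The far distribution is $\mathcal D_0$, and the close distribution is $\mathcal D_J$.

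*Simulating one step.* Let $n$ be the largest even integer at most $\eta k/(2t\ell Q^{2t})$. Then $n\to\infty$. Fix $i<J$ and any hidden hypermatching instance with $n$ blocks and answer $b$. The players build a pair of clusterings without communicating.

For each of the $C$ columns independently, they use shared randomness to draw a column from $G_i$ with probability $1-\eta$, and a copy of the random cube otherwise. For the ordinary columns and the cube backgrounds, they create items whose row and column both players know.

If a type $\tau=((Y_u^0,Y_u^1))_{u\le t}$ occurs $n_\tau$ times, they create $\lceil n_\tau/n\rceil$ *kits* for it. A kit has one packet of new items for each triple

$$(p,u,z)\in\{1,\dots,tn\}\times\{1,\dots,t\}\times\{0,1\}.$$

Alice assigns rows to this packet so that its vector of row counts is $f_{Y_u^{x_p\oplus z}}$. The size of the packet does not depend on $x$. Neither do the row counts of the whole kit, which equal $tnF_\tau$, where $F_\tau=\sum_u(f_{Y_u^0}+f_{Y_u^1})$.

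If any row now has more than $a_r$ items, the players abort. Otherwise they add items with publicly known rows until every row has exactly $a_r$.

Bob gives each cube of type $\tau$ its own pair consisting of a kit of that type and a block $e=\{p_1,\dots,p_t\}$. He draws a fresh uniform $z\in\{0,1\}^t$ of parity $w_e$, and puts the packets $(p_u,u,z_u)$ of that kit in the cube's column. All unused items go in the spare column. Finally, both players apply a shared uniform permutation to the items.

For each cube, the pattern $(x_{p_u}\oplus z_u)_{u\le t}$ is uniform with parity $b$, independently of the other cubes. By (2), the output can be coupled to a sample of $\mathcal D_{i+b}$ so that the two agree unless the players abort. Under this coupling, an overflow forces an abort.

*Probability of aborting.* Fix a row $r$. Charge an ordinary column its entry in that row, and charge a cube $g(r)+tF_\tau(r)$. The latter is at most $2t$ times the entry of the cube's mean vertex $g+F_\tau/2$. The $C$ charges are therefore independent, lie in $[0,2tm]$, and have total mean at most

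$$C(1+2t\eta)\frac mR\le(1-2t\eta)\frac NR.$$

The charges cover all items except those due to rounding up the numbers of kits. At most $\ell Q^{2t}$ types meet row $r$, and $F_\tau(r)\le2m$. Rounding thus adds at most $2tn\ell Q^{2t}m\le\eta N/R$ items to the row.

Since $t\ge2$, an abort requires the charges in some row to exceed their mean by at least $\eta N/R$. By the Chernoff bound, this has probability at most

$$\zeta=R\exp(-\Omega(k)),$$

which decays faster than any power of $N$.

*Properties 1 and 2.* The clustering $\mathbf V$ has $C$ clusters of size $m$, and a spare cluster holding a fraction $\gamma=4t\eta+o(1)$ of the items. Thus

$$H(\mathbf U)=\log R+o(1),\qquad H(\mathbf V)=(1-\gamma)\log C+O(1),$$

which gives property 1.

A column from $W_0$ is flat with probability at least $1-2\eta$. With probability $1-o(1)$, at least $(1-3\eta)C$ columns of a far pair are therefore flat, and then $I\le(\gamma+3\eta)\log R$. Likewise, with probability $1-o(1)$, at least $(1-3\eta)C$ columns of a close pair have at most $B$ nonzero entries. Then $H(\mathbf U|\mathbf V)\le\log B+(\gamma+3\eta)\log R$. Both bounds are at most $\varepsilon\log N$ for large $N$.

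*Property 3.* Let an $s$-bit protocol accept $\mathcal D_i$ with probability $\pi_i$, where $|\pi_J-\pi_0|\ge1/8$. Some $i$ has $|\pi_{i+1}-\pi_i|\ge1/(8J)$. Run the protocol on the simulation for this $i$. On every hypermatching instance with answer $b$, it accepts with probability within $\zeta=o(1/J)$ of $\pi_{i+b}$. Hence $O(J^2)$ independent repetitions determine $b$ with bounded error, and Alice can send all of them in one message. Therefore

$$s=\Omega\big(n^{1-1/t}/J^2\big)=\Omega\big(k^{1-1/t}Q^{-4t}\big)=\Omega\big(N^{\kappa-2\varepsilon/3}\big).$$

This exceeds $N^{\kappa-\varepsilon}$ for large $N$. ■

**Proof (Theorem 3)** Put $k=N^\kappa$ and $\delta=1/\log N$, with $N$ large. Define

$$T=\sum_{n_{ij}>0}\frac{n_{ij}}N\min\{v_{ij},\log k\}.$$

Let $U_1$ and $V_1$ be largest clusters, let $S_U$ and $S_V$ be their complements, and put $\mu=(|S_U|+|S_V|)/N$. Since $H(\mathbf U)\ge\log(N/a_1)\ge1-a_1/N$, and likewise for $\mathbf V$, we have $\mu\le\bar H$. The sketches record $a_1$ and $b_1$. If $\mu=0$, the decoder returns zero, so assume $\mu>0$.

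*Effect of truncation.* Let $\mathcal F$ be the set of nonempty cells with $v_{ij}>\log k$. We claim that $\sum_{\mathcal F}a_ib_j/N^2\le2\mu$. This is immediate if $\mu\ge1/2$. Otherwise $n_{11}>N/2$, so $v_{11}<\log4$ and $(1,1)\notin\mathcal F$. The sum is then at most $1-a_1b_1/N^2\le\mu$.

Every nonempty cell satisfies

$$v_{ij}\le\log\frac{a_ib_j}{n_{ij}}\le\log\frac N\delta+\frac{\delta a_ib_j}{Nn_{ij}}.$$

Applying this on $\mathcal F$ gives

$$T\le\mathrm{VI}\le\frac{\log(N/\delta)}{\log k}\,T+2\delta\bar H.\tag{3}$$

*Estimating one cell.* The *signature* of a cluster consists of its size and its first item under each of $O(k\delta^{-2}\log N)$ shared random orderings. The first items of $U_i$ and $V_j$ agree with probability $\rho=|U_i\cap V_j|/|U_i\cup V_j|$. Moreover,

$$v_{ij}=\log\frac{a_ib_j}{(a_i+b_j)^2}+2\log(1+1/\rho)\ge\log(1/\rho),\tag{4}$$

where the inequality follows from $a_ib_j\ge n_{ij}(a_i+b_j-n_{ij})$.

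Let $\hat\rho$ be the observed rate of agreement. By the Chernoff bound, with probability at least $1-N^{-2}$ we have $|\hat\rho-\rho|\le\delta\rho$ if $\rho\ge1/(4k)$, and $\hat\rho<1/(2k)$ otherwise. If $\hat\rho<1/(2k)$, return $\log k$. This is correct because then $\rho<1/k$. Otherwise substitute $\hat\rho$ into the formula in (4) and truncate at $\log k$. In both cases we obtain $\min\{v_{ij},\log k\}$ within $O(\delta)$.

*Sampling cells.* Take $\lceil\log^5N\rceil$ further independent orderings. For each, the sketch of $\mathbf U$ stores the first item of $S_U$, if there is one, and the signature of its cluster. It also stores the signature of $U_1$, and $H(\mathbf U)$ to relative precision $1/N$. The total size is $O(k\log^9N)$ bits.

For each ordering, the earlier of the stored items is uniform in $Z=S_U\cup S_V$. It belongs to $S_U$ exactly when it is the item stored for $\mathbf U$, and otherwise it belongs to $U_1$. The same holds for $\mathbf V$. The decoder therefore has the signatures of both clusters containing it.

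Let $\nu=|Z|/N$, and let $\bar v$ be the mean truncated value over the items of $Z$. Then

$$T=\nu\bar v+\psi(1-\nu),\qquad \psi(y)=y\min\left\{\log k,\ \log^+\frac{a_1b_1}{N^2y^2}\right\}.$$

With $\psi(0)=0$, the function $\psi$ is $(2+\log k)$-Lipschitz on $[0,1]$.

By Chebyshev's inequality, with probability $1-o(1)$ the samples estimate $\bar v$ within $O(\delta)$, and $\omega=|S_U\cap S_V|/|Z|$ within $\delta^2$. Since $\nu=\mu/(1+\omega)$, they also estimate $\nu$ within $\mu\delta^2$. Clipping that estimate to $[0,1]$, we obtain $\hat T=T\pm O(\delta\bar H)$. By (3) and $\mathrm{VI}\le\bar H$,

$$\kappa\,\mathrm{VI}-o(1)\bar H\le\hat T\le\mathrm{VI}+o(1)\bar H.$$

Substituting $\hat T$ for $\mathrm{VI}$ in (1) proves the sketch guarantee.

*With interaction.* The players sample items as above and exchange the sizes of the clusters containing them. Suppose $b_j\le a_i$, the other case being symmetric. Bob sends $O(\sqrt k\,\delta^{-2}\log N)$ uniform samples from $V_j$, from which Alice estimates $\rho'=n_{ij}/b_j$. Here $v_{ij}=\log(a_i/b_j)+2\log(1/\rho')$, which exceeds $\log k$ whenever $\rho'<1/\sqrt k$. The same analysis applies with $\sqrt k$ in the sampling thresholds, and no signatures are needed. ■

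**Proof (Theorem 1)** For $d_{max}$ and $d_{sum}$, Theorem 3 separates the thresholds whenever $\alpha/\beta<\kappa<1$. This gives the upper bounds.

For the lower bounds, fix $0<\kappa<\alpha/\beta$ and choose $\beta'\in(\beta,1)$ with $\kappa\beta'<\alpha$. Put $p=2\beta'/(1+\beta')$. Divide the items into two parts of size $N'=\lfloor pN/2\rfloor$ and a remainder. Place independent instances $(\mathbf U^1,\mathbf V^1)$ and $(\mathbf U^2,\mathbf V^2)$ from Theorem 4 on the two parts. With $\mathbf S$ the partition of the remainder into singletons, define

$$\tilde{\mathbf U}=\mathbf U^1\sqcup\mathbf V^2\sqcup\mathbf S,\qquad \tilde{\mathbf V}=\mathbf V^1\sqcup\mathbf U^2\sqcup\mathbf S.$$

These clusterings have the same nonrandom cluster sizes, and hence a common entropy $H=(1-p/2\pm O(\varepsilon))\log N$. Consequently

$$d_{max}=d_{sum}=d_{sqrt}=\frac{\mathrm{VI}}{2H},\qquad \mathrm{VI}=\frac{N'}N\big(\mathrm{VI}(\mathbf U^1,\mathbf V^1)+\mathrm{VI}(\mathbf U^2,\mathbf V^2)\big).$$

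With probability $1-o(1)$, a far instance has VI equal to $(1\pm O(\varepsilon))\log N$, and a close instance has VI equal to $(\kappa\pm O(\varepsilon))\log N$. Since $p/(2-p)=\beta'$, the combined distance is $\beta'\pm O(\varepsilon)$ when both instances are far, and $\kappa\beta'\pm O(\varepsilon)$ when both are close.

For small $\varepsilon$, a valid sketch therefore has an acceptance gap of at least $1/3-o(1)$ between (far, far) and (close, close). One of the two steps through (close, far) has a gap of at least $1/8$. In that step only one instance changes, and the players can generate the other from shared randomness. The holder of the changing $\mathbf U^u$ builds the combined clustering containing it and sends its sketch. The holder of $\mathbf V^u$ builds the other combined clustering and runs the decoder. By Theorem 4, the sketch has at least $(N')^{\kappa-\varepsilon}$ bits. Letting $\varepsilon\to0$ and $\kappa\to\alpha/\beta$ proves the lower bound for all three distances.

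By (1), thresholds $\alpha,\beta$ for $d_{joint}$ are thresholds $\alpha/(2-\alpha),\ \beta/(2-\beta)$ for $d_{sum}$. This gives its exponent.

For $d_{min}$, apply Theorem 4 directly with any $\kappa\in(0,1)$ and sufficiently small $\varepsilon$. Then $d_{min}=H(\mathbf U|\mathbf V)/H(\mathbf U)$. With probability $1-o(1)$, this is below $\alpha$ for close pairs and above $\beta$ for far pairs. The size is thus at least $N^{1-o(1)}$, and storing all labels takes $O(N\log N)$ bits. ■

**Proof (Corollary 1)** An estimate with error $\varepsilon$ separates any thresholds with $\beta-\alpha>2\varepsilon$. Their ratio can be arbitrarily close to $1-2\varepsilon$, so Theorem 1 gives the lower bound.

Conversely, Theorem 3 places $d$ between $\hat d-o(1)$ and $\min\{1,\hat d/\kappa\}+o(1)$. This interval has length at most $1-\kappa+o(1)$. For any $\kappa\in(1-2\varepsilon,1)$ and large $N$, its midpoint is within $\varepsilon$ of $d$. ■

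**Proof (Theorem 2)** Fix $0<\kappa<1/c$, and use the combined clusterings from the proof of Theorem 1 with any $\beta'\in(0,1)$. Their entropies are equal and their cluster sizes are fixed, so $\mathbf E\{I\}$ is fixed too. It is less than $H$, since some pairs with these sizes have positive VI.

Every distance other than $d_{joint}$ is therefore a fixed positive multiple of VI on these instances. For small $\varepsilon$, its values for (far, far) exceed its values for (close, close) by a factor greater than $c$, outside events of probability $o(1)$. For $d_{joint}$, the ratio tends to $(1+\kappa\beta')/(\kappa(1+\beta'))$ as $\varepsilon\to0$, and this exceeds $c$ when $\beta'$ is small.

An estimate within factor $c$ thus separates the two cases. As before, the sketch needs $(N')^{\kappa-\varepsilon}$ bits. Let $\varepsilon\to0$ and $\kappa\to1/c$. ■
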